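# Stochastic Frank-Wolfe: Random Audits and the Minimax Rate for Biased Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe methods are often run with cheap and possibly biased gradient estimators, built from subsampling, random coordinates or compression. Nazykov et al. (2024) described these estimators by one recursive bound on the mean squared error. For convex problems without persistent noise they proved the rate $\mathcal O((L+M)D^2/K)$ after $K$ steps, where $M$ measures how strongly the error reacts to movement. We determine the best rate that this description allows. Our method occasionally freezes the iterate for a random time, which turns the bias into nearly centered noise. With at most $K$ linear minimizations it achieves $\mathcal O(LD^2/K+MD^2/(\sqrt\rho K^{3/2}))$, where $\rho$ is the contraction rate of the estimator. For long runs the second term improves further to order $K^{-2}\log^2K$. A lower bound for randomized methods matches both regimes up to absolute constants, including the logarithm. We also show that no choice of step sizes gives the original method this improvement.

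## 1 INTRODUCTION

We study the problem
$$\min_{x\in\mathcal X}f(x),\tag{1}$$
where $f$ is smooth and convex, and $\mathcal X\subset\mathbb R^d$ is convex and compact. The set is accessed through a linear minimization oracle, $\mathrm{LMO}(g)\in\arg\min_{s\in\mathcal X}\langle g,s\rangle$. Methods descending from Frank and Wolfe (1956) stay feasible by taking steps
$$x^{k+1}=(1-\eta_k)x^k+\eta_ks^k,\qquad s^k\in\mathcal X,\quad\eta_k\in[0,1].\tag{2}$$
In large problems, each step is followed by an update of a cheap estimate $g^{k+1}$ of $\nabla f(x^{k+1})$. Stochastic Frank-Wolfe is the choice $s^k=\mathrm{LMO}(g^k)$.

Nazykov et al. (2024) analyzed this method for many estimators at once. Their assumption can be summarized by a contraction rate $\rho$, a sensitivity $M$ and a noise floor $\nu$ (Section 2.1). Their main convex result, Theorem 2.2, bounds the expected error after $K$ steps by
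$$\mathcal O\Big(r_0e^{-\rho K/4}+\frac{LD^2}{K}+\frac{MD^2}{K}+\nu D\Big),\tag{3}$$
where $r_0$ is the initial value of a Lyapunov function. Nandhan et al. (2026) extended the framework to boosted directions, any-time step sizes and quasar-convex functions, with the same $1/K$ terms. To our knowledge, (3) is the best published guarantee in this framework.

The term $MD^2/K$ usually dominates, because $M/L$ grows with the sample size, the dimension or the compression ratio. This raises two questions.

> *1. Can the term $MD^2/K$ be reduced without assuming anything about the bias of the estimator?*
>
> *2. What is the best possible rate under the unified assumption?*

### 1.1 Our contribution

• **A faster unified rate.** With the same numbers of estimator updates and LMO calls, we replace $MD^2/K$ by $MD^2/(K\sqrt{\rho K})$ (Theorem 2.2). The coefficient of $1/K$ no longer depends on the estimator, and the bound does not involve $f(x^0)-f^*$.

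• **The minimax rate.** For $K$ estimator updates and $N$ LMO calls, the optimal dimension-free error is of order $\mathcal R(K,N)+\nu D$ (Corollary 2.3 and Theorem 2.5). Here
$$\mathcal R(K,N)=LD^2\min\Big\{1,\ \frac1N+\frac1{K^2}+\frac{\phi(u)}{(\rho K)^2}\Big\},\tag{4}$$
$$u=\frac ML\rho^{3/2}K^{1/2},\qquad \phi(u)=\begin{cases}u,&u\le1,\\ \log^2(2u),&u>1.\end{cases}$$
For $u\le1$, the last summand contributes exactly $MD^2/(\sqrt\rho K^{3/2})$. The characterization holds for $\rho\le1/2$, initial error at most $\nu$, and $K$ at least of order $\rho^{-1}\log(2/\rho)$.

• **A limit for the original method.** With any step sizes, Stochastic Frank-Wolfe has worst-case error $\Omega(\min\{M,L/\rho\}D^2/K)$ (Theorem 2.6).

• **Special cases.** We obtain faster projection-free rates for the SARAH, JAGUAR, MARINA and EF21 estimators. For example, a convex average of $n$ possibly non-convex terms is minimized with $\mathcal O(n\log n+(n/\varepsilon)^{2/3})$ component gradients and $\mathcal O(1/\varepsilon)$ LMO calls.

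We treat convex $f$ only. Unlike the step sizes behind (3), our parameters require bounds on $L$ and $M$. Appendix A contains further comparisons.

### 1.2 Technical preliminaries

**Notation.** The norm is Euclidean and logarithms are to base 2. The symbols $\mathcal O$ and $\Omega$ hide absolute constants, and $\widetilde{\mathcal O}$ also hides logarithms. We fix a solution $x^*$ of (1), put $f^*=f(x^*)$, and start from $x^0\in\mathcal X$.

**Assumption 1.1.** The function $f$ is differentiable, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for $x,y\in\mathcal X$, where $L>0$.

**Assumption 1.2.** The function $f$ is convex on $\mathcal X$.

**Assumption 1.3.** The compact convex set $\mathcal X$ has diameter at most $D$, where $D>0$.

Neither smoothness nor convexity is required outside $\mathcal X$.

## 2 MAIN THEOREMS

We first state the assumption on the estimator and describe the method. The upper and lower bounds follow.

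### 2.1 Unified assumption

An *estimator* is a possibly randomized procedure with memory. It first returns $g^0$. At each step (2) it receives $(s^k,\eta_k)$ and returns $g^{k+1}$. A step with $\eta_k=0$ is called *idle*, and it is counted like any other step.

**Assumption 2.1** (after Nazykov et al., 2024)**.** There are constants $A,B,C,E\ge0$ and $\rho_1,\rho_2\in(0,1]$, and numbers $\sigma_k$ determined by the state of the estimator, such that for every rule choosing $(s^k,\eta_k)$ from $g^0,\dots,g^k$,
$$\mathbb E_k\|g^k-\nabla f(x^k)\|^2\le(1-\rho_1)\|g^{k-1}-\nabla f(x^{k-1})\|^2+A\sigma_{k-1}^2+\eta_{k-1}^2BD^2+C,\tag{5}$$
$$\mathbb E_k\sigma_k^2\le(1-\rho_2)\sigma_{k-1}^2+\eta_{k-1}^2ED^2.\tag{6}$$
Here $\mathbb E_k$ is the expectation over the $k$th update, given the past.

Nazykov et al. state these inequalities along the iterates with $s^k=\mathrm{LMO}(g^k)$. We require them for any $s^k\in\mathcal X$, since Theorem 2.6 shows that the choice of $s^k$ has to change. Their estimators remain covered, because their verifications use the trajectory only through $\|x^k-x^{k-1}\|\le\eta_{k-1}D$.

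A randomized method uses its own coins, independent of the randomness of the estimator. The estimator learns about these coins only through the steps it has received.

Throughout, $\rho>0$ and $M,\nu,e_0\ge0$ are any numbers satisfying
$$\rho\le\min\{\rho_1,\rho_2\},\qquad M^2\ge\frac{B\rho_2+AE}{\rho_1\rho_2},\qquad\nu^2\ge\frac C{\rho_1},$$
$$e_0^2\ge\max\Big\{\mathbb E\|g^0-\nabla f(x^0)\|^2,\ \frac{4A}{\rho_1}\mathbb E\sigma_0^2\Big\}.$$

### 2.2 The method

Steps of size about $1/K$ create a gradient error of about $MD/K$, and all of it may be bias. During idle steps the error decays on the time scale $1/\rho$. A run can therefore afford about $\rho K$ pauses in which the bias is measured. We call them *audits*. If they are placed at random and reweighted, the bias becomes nearly centered noise, and averaging gains the factor $\sqrt{\rho K}$.

Given integers $K$ and $1\le T\le K/12$, set
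$$\tau=\Big\lceil\frac3\rho\Big\rceil,\quad m=\Big\lfloor\frac K{12T}\Big\rfloor,\quad Q=\min\Big\{T,\Big\lfloor\frac K{12\tau}\Big\rfloor\Big\},\quad p=\frac QT,\quad H=\lfloor\log Q\rfloor.$$
Let $q_0=1$ and $q_\ell=p2^{-\ell}$ for $\ell\ge1$. The waiting times are
$$w_0=\lfloor K/4\rfloor,\qquad w_1=m+\lceil\tau\log m\rceil,\qquad w_t=m+\Big\lceil\tau\log\frac t{t-1}\Big\rceil\quad(t\ge2).$$
Finally, put
$$v=\frac{6MD}m2^{-m/\tau}+e_02^{-w_0/\tau},\qquad S=3\Big(T^{3/2}\nu+\frac v{\sqrt p}\Big),\qquad\beta=36L+\frac{3S\sqrt T}D.$$
When $\nu=e_0=0$, the value of $\beta$ does not depend on $D$.

**Algorithm 1 (Audited Frank-Wolfe).** Make $w_0$ idle steps. Put $y_0=x^0$ and let $\hat g_0$ be the current estimate. For $t=1,\dots,T$, do the following.

1. **Direction.** Put $P_t=\sum_{i=1}^{t-1}(i-1)\hat g_i+(2t-1)\hat g_{t-1}$. Starting from $x^0$, run $T$ classical Frank-Wolfe iterations, with step sizes $2/(j+1)$ for $j=1,\dots,T$, on the quadratic
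$$\psi_t(z)=\langle P_t,z\rangle+\tfrac\beta2\|z-x^0\|^2.$$
Call the result $z_t$. This stage does not use the estimator.
2. **Move.** Make $m$ steps (2) towards $z_t$, with step sizes $2/(m(t-1)+2j)$ for $j=1,\dots,m$. Call the resulting point $y_t$.
3. **Wait.** Make $w_t$ idle steps. Call the current estimate $g_{t,0}$.
4. **Audit.** Skip this stage if earlier audits have used more than $2Q$ rounds in total. Otherwise, for $\ell=1,\dots,H$, toss a fresh coin with success probability $q_\ell/q_{\ell-1}$. On failure, end the audit. On success, perform round $\ell$: make $\tau$ idle steps and call the current estimate $g_{t,\ell}$.
5. **Correction.** Summing over the rounds performed, put
$$\hat g_t=g_{t,0}+\sum_\ell\frac{g_{t,\ell}-g_{t,\ell-1}}{q_\ell}.$$

The output is the last iterate $y_T$.

Several ingredients are known. Solving quadratic subproblems by Frank-Wolfe is the sliding technique of Lan and Zhou (2016). Acceleration by optimistic online learning at averaged points is due to Cutkosky (2019) and Joulani et al. (2020). Our gradient-difference term is in the spirit of Hessian-driven damping (Attouch et al., 2022). Stage 5 is a truncated randomized telescoping sum (Rhee and Glynn, 2015; see Asi et al., 2021, for its use in optimization). Repeated updates at a frozen point appear in work on compression (He et al., 2023).

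### 2.3 Convergence results

**Theorem 2.2.** Let Assumptions 1.1–1.3 and 2.1 hold. Suppose that $K\ge12\tau\log(2K)$ and $1\le T\le K/12$. Then every run of Algorithm 1 makes at most $K$ steps (2) and $T^2$ LMO calls, and
$$\mathbb E f(y_T)-f^*=\mathcal O\Big(\frac{LD^2}{T^2}+\frac{MD^2}{\sqrt\rho\,K^{3/2}}\,2^{-\rho K/(192T)}+\nu D+e_0D\,2^{-\rho K/16}\Big).\tag{7}$$

The condition on $K$ holds once $K$ exceeds a constant multiple of $\rho^{-1}\log(2/\rho)$. The choice $T=\lfloor\sqrt K\rfloor$ uses the same oracle budgets as (3) and gives
$$\mathbb E f(y_T)-f^*=\mathcal O\Big(\frac{LD^2}K+\frac{MD^2}{K\sqrt{\rho K}}+\nu D+e_0D\,2^{-\rho K/16}\Big).$$
Optimizing over $T$ yields the next two statements.

**Corollary 2.3.** Under the same assumptions and the same condition on $K$, for every integer $N\ge1$ there is a choice of $T$ with $T^2\le N$ such that
$$\mathbb E f(y_T)-f^*=\mathcal O\big(\mathcal R(K,N)+\nu D+e_0D\,2^{-\rho K/16}\big).$$

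**Corollary 2.4.** Let $\nu=e_0=0$ and $\kappa=LD^2/\varepsilon\ge1$. Algorithm 1 reaches expected error $\varepsilon$ with $\mathcal O(\kappa)$ LMO calls and
$$K=\mathcal O\Big(\frac1\rho\log\frac2\rho+\sqrt\kappa+\min\Big\{\Big(\frac{MD^2}{\sqrt\rho\,\varepsilon}\Big)^{2/3},\ \frac{\sqrt\kappa}\rho\log\Big(2+\frac{\rho MD^2}\varepsilon\Big)\Big\}\Big).$$

The proofs are in Appendix B.2.

### 2.4 Lower bounds

A *$(K,N)$-method* is a possibly randomized method, defined in every dimension, that makes at most $K$ steps (2). It knows the parameters and learns about $f$ only through the estimates. Its output $\hat x$ is a convex combination of $x^0$ and at most $N$ LMO answers.

An instance consists of $f$, $\mathcal X$, $x^0$, an LMO and an estimator. It is *admissible* if it satisfies Assumptions 1.1–1.3 and 2.1 with the given $L,D,M,\rho,\nu$ and with $e_0\le\nu$.

**Theorem 2.5.** Let $\rho\le1/2$, $K\ge1/\rho$ and $N\ge1$. For every $(K,N)$-method there is an admissible instance on which
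$$\mathbb E f(\hat x)-f^*=\Omega\big(\mathcal R(K,N)+\nu D\big).$$
With the summand $1/N$ removed, the bound also holds for methods that know $\mathcal X$ and may output any point of it.

This matches Corollary 2.3. In particular, the exponent $3/2$ and the squared logarithm cannot be improved even with free projections onto $\mathcal X$.

**Theorem 2.6.** Let $\rho\le1/2$, $K\ge1/\rho$ and $\nu=0$. There is an admissible instance on which (2) with $s^k=\mathrm{LMO}(g^k)$ and arbitrary step sizes satisfies
$$f(x^K)-f^*\ge\frac{\min\{M,L/\rho\}D^2}{96K}.$$

The proofs are in Appendix B.3.

## 3 SPECIAL METHODS

We now apply Corollary 2.4 to four estimators. All are initialized with exact gradients, so that $\nu=e_0=0$. Each corollary concerns expected error $\varepsilon$ and uses $\mathcal O(\kappa)$ LMO calls. The proofs are in Appendix B.4.

When $f=\frac1n\sum_{i=1}^nf_i$, we assume that $f_i$ is $L_i$-smooth on $\mathcal X$, but not that it is convex. We put $\widetilde L^2=\frac1n\sum_iL_i^2$ and $\tilde\kappa=\widetilde LD^2/\varepsilon$, and we take $L\le\widetilde L$.

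### 3.1 Stochastic methods

**SARAH** (Nguyen et al., 2017; Li et al., 2021). With probability $1/n$, set $g^k=\nabla f(x^k)$. Otherwise draw $i$ uniformly and set $g^k=g^{k-1}+\nabla f_i(x^k)-\nabla f_i(x^{k-1})$.

**Lemma 3.1.** Assumption 2.1 holds with $\rho=1/n$ and $M=\sqrt n\,\widetilde L$.

**Corollary 3.2.** Algorithm 1 needs $\mathcal O(n\log(2n)+(n\tilde\kappa)^{2/3})$ component gradients in expectation.

### 3.2 Coordinate methods

**JAGUAR** (Nazykov et al., 2024). Draw a coordinate $i$ uniformly, and obtain $g^k$ by replacing the $i$th entry of $g^{k-1}$ with $\partial_if(x^k)$.

**Lemma 3.3.** Assumption 2.1 holds with $\rho=1/(2d)$ and $M=\sqrt6\,dL$.

**Corollary 3.4.** Algorithm 1 needs $\mathcal O(d\log(2d)+d\sqrt\kappa\log(2\kappa))$ partial derivatives.

### 3.3 Distributed methods with compression

Here worker $i$ holds $f_i$, and each step is one communication round.

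**MARINA** (Gorbunov et al., 2021). Let $\mathcal Q_i$ be independent unbiased compressors with $\mathbb E\|\mathcal Q_i(x)-x\|^2\le\omega\|x\|^2$, where $\omega\ge1$. With probability $1/(1+\omega)$, set $g^k=\nabla f(x^k)$. Otherwise set
$$g^k=g^{k-1}+\frac1n\sum_i\mathcal Q_i\big(\nabla f_i(x^k)-\nabla f_i(x^{k-1})\big).$$

**EF21** (Richtárik et al., 2021). Let $\mathbb E\|\mathcal C(x)-x\|^2\le(1-1/\delta)\|x\|^2$, where $\delta\ge1$. Set
$$g_i^k=g_i^{k-1}+\mathcal C\big(\nabla f_i(x^k)-g_i^{k-1}\big),\qquad g^k=\frac1n\sum_ig_i^k.$$

**Lemma 3.5.** For MARINA, Assumption 2.1 holds with $\rho=1/(1+\omega)$ and $M=\widetilde L\sqrt{\omega(1+\omega)/n}$. For EF21, it holds with $\rho=1/(2\delta)$ and $M=\sqrt6\,\delta\widetilde L$.

**Corollary 3.6.** With MARINA, Algorithm 1 needs $\mathcal O(\omega\log(2\omega)+\sqrt\kappa+\omega(\tilde\kappa/\sqrt n)^{2/3})$ rounds. With EF21, it needs $\mathcal O(\delta\log(2\delta)+\delta\sqrt\kappa\log(2\tilde\kappa))$ rounds.

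# Supplementary Material

## A COMPARISON AND DETAILS

**Unified results.** Besides (3), there is a simple baseline: run sliding, and idle at every query point until the estimate is nearly exact. Its estimator term is of order $LD^2/(\rho K)^2$ up to logarithms. The branch $u>1$ of (4) identifies the exact logarithm for this idea. The branch $u\le1$ can be polynomially better than both approaches. For instance, let $M=L/\sqrt\rho$ and $K=N\asymp\rho^{-3/2}$. Then (3) and the baseline both give about $\rho LD^2$, whereas (4) gives $\rho^{5/4}LD^2$.

Driggs et al. (2019) accelerate a class of biased estimators. They use proximal steps and assume an exact recursion for the bias, and neither is available here.

**Special cases.** The table gives the number of estimator updates, without logarithmic factors.

| Estimator | From (3) | This paper |
|---|---|---|
| SARAH | $n+\sqrt n\,\tilde\kappa$ | $n+(n\tilde\kappa)^{2/3}$ |
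| JAGUAR | $d\kappa$ | $d\sqrt\kappa$ |
| MARINA | $\omega+\kappa+\omega\tilde\kappa/\sqrt n$ | $\omega+\sqrt\kappa+\omega(\tilde\kappa/\sqrt n)^{2/3}$ |
| EF21 | $\delta\tilde\kappa$ | $\delta\sqrt\kappa$ |

For finite sums, earlier projection-free gradient counts include $\widetilde{\mathcal O}(n+\sqrt n/\varepsilon)$ (Beznosikov et al., 2024), $\widetilde{\mathcal O}(n+\varepsilon^{-3/2})$ (Hazan and Luo, 2016) and $\mathcal O(n/\sqrt\varepsilon)$ (Lan and Zhou, 2016). At $\varepsilon=1/n$ all three are of order $n^{3/2}$, while ours is $n^{4/3}$. For convex summands, Wei et al. (2021) need only $\widetilde{\mathcal O}(n+\sqrt{n/\varepsilon})$ gradients. At the same accuracy, however, their LMO bound is $\widetilde{\mathcal O}(n^2)$, against our $\mathcal O(n)$.

The JAGUAR row only recovers, up to logarithms, the cost of sliding with full gradients. For unconstrained problems, acceleration with contractive compression was obtained by He et al. (2023) and Gao et al. (2025).

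Theorem 2.5 is a statement about the whole class in Assumption 2.1. It does not exclude faster methods that use further structure of one estimator.

## B PROOFS

### B.1 Technical facts

**Lemma B.1** (Jaggi, 2013, Theorem 1)**.** For a convex $\beta$-smooth function on $\mathcal X$, the error after $T\ge1$ Frank-Wolfe iterations with step sizes $2/(j+1)$, $j=1,\dots,T$, is at most $2\beta D^2/(T+2)$.

Let $\Pi$ be the orthogonal projector onto the linear span of $\mathcal X-\mathcal X$.

**Lemma B.2.** For $x,y\in\mathcal X$,
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac1L\|\Pi(\nabla f(x)-\nabla f(y))\|^2.$$

**Proof.** If a convex function $h$ has an $L$-Lipschitz gradient on an open convex set, then $\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\frac1L\|\nabla h(x)-\nabla h(y)\|^2$ on that set (Pérez-Aros and Vilches, 2019, Theorem 3.1). Apply this, within the affine hull of $\mathcal X$, to the restriction of $f$ to the relative interior of $\mathcal X$. The gradient of this restriction is $\Pi\nabla f$. The inequality extends to $\mathcal X$ by continuity. $\square$

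In stage 2 of the algorithm, the product of the factors $1-\eta$ telescopes to $(t-1)/(t+1)$. Hence
$$y_t=\tfrac{t-1}{t+1}y_{t-1}+\tfrac2{t+1}z_t,\qquad z_t-y_t=\tfrac{t-1}2(y_t-y_{t-1}).\tag{8}$$

### B.2 Unified upper bound

Write $\nabla_t=\nabla f(y_t)$ and $\xi_t=\hat g_t-\nabla_t$. We imagine that all coins are tossed in advance, including those that are never used. Once the coins are fixed, the step sizes are deterministic and Assumption 2.1 applies to the resulting rule.

**Lemma B.3.** Conditionally on the coins, $\mathbb E\|\xi_0\|^2\le\nu^2+e_0^24^{-w_0/\tau}$. Moreover, for $t\ge1$, for $\ell=0$ and for every round $\ell$ that is performed,
$$\mathbb E\|g_{t,\ell}-\nabla_t\|^2\le\nu^2+4^{-\ell}v^2/t^2.$$

**Proof.** Say that the estimator has *level* $\mu\ge0$ at time $k$ if
$$\mathbb E\|g^k-\nabla f(x^k)\|^2\le\nu^2+\mu^2\qquad\text{and}\qquad A\,\mathbb E\sigma_k^2\le\rho_1\mu^2/4.$$
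Any number larger than a level is also a level. The initial level is $e_0$.

Suppose that the level at time $k$ is $\mu\ge3MD\eta_k$. We have $B\le\rho_1M^2$, $AE\le\rho_1\rho_2M^2$ and $C\le\rho_1\nu^2$. So (5) and (6) give
$$\mathbb E\|g^{k+1}-\nabla f(x^{k+1})\|^2\le\nu^2+\big(1-\rho_1+\tfrac{\rho_1}4+\tfrac{\rho_1}9\big)\mu^2,$$
$$A\,\mathbb E\sigma_{k+1}^2\le\big(1-\rho_2+\tfrac{4\rho_2}9\big)\rho_1\mu^2/4.$$
Both brackets are at most $1-\rho/2$. This is at most $4^{-1/\tau}$, since $(1-\rho/2)^\tau\le e^{-3/2}<1/4$. Thus a step of size $\eta$ turns an arbitrary level $\mu$ into the level
$$2^{-1/\tau}\max\{\mu,3MD\eta\}.$$

After the initial wait the level is $e_02^{-w_0/\tau}\le v$. After the first move it is at most $\max\{v,3MD\}$. The wait $w_1$ multiplies it by at most $2^{-m/\tau}/m$, which gives level $v$.

Let $t\ge2$, and suppose that block $t$ starts at level $v/(t-1)$. Its step sizes are at most $2/(m(t-1))$, so the level after the move is at most $\max\{v,6MD/m\}/(t-1)$. The wait $w_t$ multiplies this by at most $2^{-m/\tau}(t-1)/t$, which gives level $v/t$.

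In every block, each audit round halves the level. This completes the induction. $\square$

**Lemma B.4.** We have $\mathbb E\|\xi_0\|^2\le S^2$. For $1\le t\le T$,
$$t^2\,\mathbb E\|\xi_t\|^2\le S^2,\qquad\mathbb E\langle\xi_t,x^*-z_t\rangle\le D\Big(\nu+\frac{5v}{Qt}\Big).$$

**Proof.** The claim about $\xi_0$ follows from Lemma B.3.

Let $n_i$ be the number of rounds that audit $i$ would perform if it were not skipped. These variables are independent, and $\mathbb P(n_i\ge\ell)=q_\ell$ for $0\le\ell\le H$. Hence
$$\mathbb En_i=\sum_{\ell=1}^Hq_\ell\le p,\qquad\mathbb En_i^2=\sum_{\ell=1}^H(2\ell-1)q_\ell\le3p.$$
Let $\mathcal A$ be the event that audit $t$ is not skipped. It depends only on the coins of earlier blocks. Since $pT=Q$, Chebyshev's inequality gives
$$\mathbb P(\mathcal A^c)\le\mathbb P\Big(\sum_{i=1}^Tn_i>2Q\Big)\le\frac3Q.\tag{9}$$
Put $b_\ell^2=\nu^2+4^{-\ell}v^2/t^2$ and $U^2=T\nu^2+v^2/(pt^2)$.

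*On the event $\mathcal A$.* Let $W_\ell=\mathbf 1\{n_t\ge\ell\}/q_\ell$. Let $\chi_\ell=g_{t,\ell}-\nabla_t$ if $n_t\ge\ell$, and $\chi_\ell=0$ otherwise. Summation by parts gives
$$\xi_t=\chi_0+\sum_{\ell=1}^HW_\ell(\chi_\ell-\chi_{\ell-1})=\zeta+W_H\chi_H,\qquad\zeta=\sum_{\ell=0}^{H-1}(W_\ell-W_{\ell+1})\chi_\ell.$$
The event $\mathcal A$ and the variables $z_t,W_\ell,\chi_\ell$ are determined before coin $\ell+1$ of this audit is used. Given that history, $W_\ell-W_{\ell+1}$ has mean zero and second moment at most $1/(q_\ell q_{\ell+1})$. So $\zeta$ is a sum of martingale differences, and
$$\mathbb E[\langle\zeta,x^*-z_t\rangle\mid\mathcal A]=0.$$

Lemma B.3 gives $\mathbb E[\|\chi_\ell\|^2\mid\mathcal A]\le q_\ell b_\ell^2$ and $\mathbb E[\|\chi_\ell\|\mid\mathcal A]\le q_\ell b_\ell$. Using orthogonality and $Q/2\le2^H\le Q$, we obtain
$$\mathbb E[\|\zeta\|^2\mid\mathcal A]\le\sum_{\ell=0}^{H-1}\frac{b_\ell^2}{q_{\ell+1}}\le2T\nu^2+\frac{4v^2}{pt^2}\le4U^2,$$
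$$\mathbb E[\|W_H\chi_H\|^2\mid\mathcal A]\le\frac{b_H^2}{q_H}\le U^2,\qquad\mathbb E[\|W_H\chi_H\|\mid\mathcal A]\le b_H\le\nu+\frac{2v}{Qt}.$$

*On the event $\mathcal A^c$.* Here $\xi_t=g_{t,0}-\nabla_t$. By Lemma B.3, the conditional second moment of $\|\xi_t\|$ is at most $b_0^2\le U^2$, and its conditional mean is at most $\nu+v/t$.

Together the two cases give $\mathbb E\|\xi_t\|^2\le9U^2\le S^2/t^2$. The last claim follows from the two first-moment bounds, from (9), and from $\|x^*-z_t\|\le D$. $\square$

**Lemma B.5.** On every run,
$$\frac{T(T+1)}2\big(f(y_T)-f^*\big)\le5\beta D^2+\frac2\beta\sum_{t=1}^T\|(t-1)\xi_t-(2t-1)\xi_{t-1}\|^2+\sum_{t=1}^T(t-1)\langle\xi_t,x^*-z_t\rangle.$$

**Proof.** Define $G_t=\sum_{i=1}^t(i-1)\hat g_i+t\nabla_t$, so that $G_0=0$. Let $c_t=G_t-G_{t-1}$. Direct substitution gives
$$c_t=t\nabla_t+(t-1)(\nabla_t-\nabla_{t-1})+(t-1)\xi_t,\tag{10}$$
$$G_t-P_t=(2t-1)(\nabla_t-\nabla_{t-1})+(t-1)\xi_t-(2t-1)\xi_{t-1}.\tag{11}$$
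We bound $\sum_t\langle c_t,z_t-x^*\rangle$ from both sides.

*Upper bound.* Put $R(z)=\frac\beta2\|z-x^0\|^2$ and $\Phi(G)=\min_{z\in\mathcal X}\{\langle G,z\rangle+R(z)\}$. By Lemma B.1, $z_t$ minimizes $\psi_t$ up to $\gamma=2\beta D^2/T$. So for $z\in\mathcal X$,
$$\psi_t(z_t)-\gamma\le\psi_t\Big(\frac{z+z_t}2\Big)=\frac{\psi_t(z)+\psi_t(z_t)}2-\frac\beta8\|z-z_t\|^2.$$
Equivalently, $\psi_t(z)\ge\psi_t(z_t)-2\gamma+\frac\beta4\|z-z_t\|^2$. Young's inequality gives
$$\langle G_t-P_t,z-z_t\rangle\ge-\tfrac1\beta\|\Pi(G_t-P_t)\|^2-\tfrac\beta4\|z-z_t\|^2.$$
Adding the two inequalities and minimizing over $z$, we get
$$\Phi(G_t)\ge\langle G_t,z_t\rangle+R(z_t)-2\gamma-\tfrac1\beta\|\Pi(G_t-P_t)\|^2.$$
Also $\langle G_t,z_t\rangle+R(z_t)\ge\Phi(G_{t-1})+\langle c_t,z_t\rangle$. Sum over $t$, and use $\Phi(0)=0$ and $\Phi(G_T)\le\langle G_T,x^*\rangle+\beta D^2/2$. This gives
$$\sum_{t=1}^T\langle c_t,z_t-x^*\rangle\le\frac92\beta D^2+\frac1\beta\sum_{t=1}^T\|\Pi(G_t-P_t)\|^2.\tag{12}$$

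*Lower bound.* Let $V(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0$. Put $V_t=V(x^*,y_t)$ and $F_t=f(y_t)-f^*$. The definitions give
$$\langle\nabla_t,y_t-x^*\rangle=F_t+V_t,\qquad\langle\nabla_t-\nabla_{t-1},y_t-x^*\rangle=V_t-V_{t-1}+V(y_t,y_{t-1}).$$
By (8), convexity and Lemma B.2,
$$t\langle\nabla_t,z_t-x^*\rangle\ge\tfrac{t(t+1)}2F_t-\tfrac{t(t-1)}2F_{t-1}+tV_t,$$
$$\langle\nabla_t-\nabla_{t-1},z_t-x^*\rangle\ge\tfrac{t-1}{2L}\|\Pi(\nabla_t-\nabla_{t-1})\|^2+V_t-V_{t-1}.$$
Combine these according to (10) and sum over $t$. The terms in $V$ add up to $TV_T+\sum_t(t-1)V_t\ge0$. Hence
$$\sum_{t=1}^T\langle c_t,z_t-x^*\rangle\ge\frac{T(T+1)}2F_T+\sum_{t=1}^T\frac{(t-1)^2}{2L}\|\Pi(\nabla_t-\nabla_{t-1})\|^2+\sum_{t=1}^T(t-1)\langle\xi_t,z_t-x^*\rangle.\tag{13}$$

*Comparison.* By (11),
$$\|\Pi(G_t-P_t)\|^2\le2(2t-1)^2\|\Pi(\nabla_t-\nabla_{t-1})\|^2+2\|(t-1)\xi_t-(2t-1)\xi_{t-1}\|^2.$$
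For $t\ge2$ we have $2t-1\le3(t-1)$. Since $\beta\ge36L$, it follows that $2(2t-1)^2/\beta\le(t-1)^2/(2L)$, so (13) absorbs these gradient differences. For $t=1$, the gradient difference contributes at most $2L^2D^2/\beta\le\beta D^2/2$ to (12). The lemma follows. $\square$

**Proof of Theorem 2.2.** The hypotheses imply $m\ge1$ and $Q\ge1$. The number of LMO calls is $T^2$ by construction. The steps (2) are of three kinds.

- The initial wait takes at most $K/4$ steps.
- Moves and later waits take at most $2mT+T+\tau\log(mT)\le K/4+K/12$ steps.
- Audits use at most $2Q+H\le3Q$ rounds, and hence at most $K/4$ steps.

So the total is at most $K$.

By Lemma B.4 and the triangle inequality in $L^2$, we have $\mathbb E\|(t-1)\xi_t-(2t-1)\xi_{t-1}\|^2\le16S^2$. Taking expectations in Lemma B.5 gives
$$\frac{T^2}2\big(\mathbb Ef(y_T)-f^*\big)\le5\beta D^2+\frac{32TS^2}\beta+\frac{T^2}2\nu D+\frac{5TvD}Q.$$
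By the choice of $\beta$, the first two terms sum to at most $180LD^2+26SD\sqrt T$. Since $S/T^{3/2}=3\nu+3v/(T\sqrt Q)$, we conclude that
$$\mathbb Ef(y_T)-f^*\le\frac{360LD^2}{T^2}+\frac{166\,vD}{T\sqrt Q}+157\,\nu D.\tag{14}$$

It remains to estimate the middle term. Put $\alpha=K/(24\tau T)$. Then $mT\ge K/24$ and $m/\tau\ge\alpha$, and
$$Q\ge\frac K{24\tau}\min\{1,1/\alpha\}\ge\frac K{24\tau}2^{-\alpha}.$$
Therefore
$$\frac v{T\sqrt Q}\le\frac{144\sqrt{24\tau}\,MD}{K^{3/2}}\,2^{-\alpha/2}+e_02^{-w_0/\tau}.$$
Finally, $\tau\le4/\rho$ gives $\alpha/2\ge\rho K/(192T)$ and $w_0/\tau\ge\rho K/16-1$. Substituting into (14) proves (7). $\square$

**Proof of Corollary 2.3.** The second term of (7) equals $uLD^2(\rho K)^{-2}\,2^{-\rho K/(192T)}$. Define
$$T_*=\begin{cases}\min\{\sqrt N,\ K/12\},&u\le1,\\ \min\{\sqrt N,\ K/12,\ \rho K/(192\log(2u))\},&u>1.\end{cases}$$
Let $\Sigma=1/N+1/K^2+\phi(u)/(\rho K)^2$.

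If $T_*\ge1$, take $T=\lfloor T_*\rfloor\ge T_*/2$. The second term of (7) is then at most $\min\{u,1\}LD^2/(\rho K)^2$. So the first two terms are $\mathcal O(LD^2\Sigma)$. In this case $\Sigma\le3$, and hence $LD^2\Sigma\le3\mathcal R(K,N)$.

If $T_*<1$, then $u>1$ and $\rho K<192\log(2u)$, so $\mathcal R(K,N)\ge LD^2/192^2$. Take $T=1$, which gives $y_1=\mathrm{LMO}(\hat g_0)$. Smoothness, the definition of the LMO and convexity yield
$$f(y_1)\le f(x^0)+\langle\nabla_0,x^*-x^0\rangle+D\|\xi_0\|+\tfrac12LD^2\le f^*+D\|\xi_0\|+\tfrac12LD^2.$$
Lemma B.3 bounds $\mathbb E\|\xi_0\|$ by $\nu+e_02^{-w_0/\tau}$, as required. $\square$

**Proof of Corollary 2.4.** Take $T=\lceil c\sqrt\kappa\rceil$ with a large absolute constant $c$. The first two summands of the stated $K$ ensure the hypotheses of Theorem 2.2. The second term of (7) is at most $MD^2/(\sqrt\rho K^{3/2})$. Since $\rho K\ge1$, it is also at most $\rho MD^2\,2^{-\rho K/(192T)}$. Requiring either bound to be a small multiple of $\varepsilon$ gives the two entries of the minimum. $\square$

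### B.3 Lower bounds

Both theorems use the following error allowance. Along any trajectory (2), define
$$\sigma_0=0,\qquad\sigma_k^2=(1-\rho)\sigma_{k-1}^2+\tfrac12\rho M^2D^2\eta_{k-1}^2.$$
Suppose that an estimator always satisfies $\|g^k-\nabla f(x^k)\|\le\sigma_k$. Then Assumption 2.1 holds with
$$\rho_1=A=1,\qquad\rho_2=\rho,\qquad B=E=\rho M^2/2,\qquad C=0.$$
Since $B+E/\rho\le M^2$, such an estimator is admissible, with $e_0=0$.

For $\rho\le1/2$ we have $1-\rho\ge4^{-\rho}$. Hence, whenever $0\le k-k'\le h$,
$$\sigma_k^2\ge\tfrac12\rho M^2D^2\,4^{-\rho h}\sum_{i=k'}^{k-1}\eta_i^2.\tag{15}$$

The next lemma uses the chain of Nesterov (2004), with flat zones and random hiding as in Woodworth and Srebro (2016). Slowing progress along a chain by delays appears in Arjevani et al. (2020). The additional ingredient is the feasible set. On it, a step of size $\eta$ raises a coordinate by at most $\eta D/\sqrt{2J}$, where $J$ is the length of the chain, while the allowance scales with $\eta D$. This factor $\sqrt J$ produces the exponent $3/2$.

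**Lemma B.6.** Let $\rho\le1/2$, let $h\ge1$ be an integer, and put $J=\lfloor K/h\rfloor+2$. Suppose that
$$0\le\lambda\le L/4,\qquad2\lambda^2(h-1)\le J\rho M^2\,4^{-\rho h}.\tag{16}$$
Then every randomized method with at most $K$ steps has expected error at least $\lambda D^2/(32J^2)$ on some admissible instance. The method may know $\mathcal X$ and output any $\hat x\in\mathcal X$.

**Proof.** By appending idle steps, assume that the method makes exactly $K$ steps.

*The problem.* Put $a=D/\sqrt{2J}$, $\theta=a/(4J)$ and $d=J+8J^3(K+2)$. Let $x^0=0$ and
$$\mathcal X=\Big\{x\in[0,a]^d:\ \sum_ix_i\le Ja\Big\}.$$
For $x,y\in\mathcal X$ we have $\|x-y\|^2\le\|x\|^2+\|y\|^2\le2Ja^2=D^2$.

Draw distinct indices $\pi_1,\dots,\pi_J$ uniformly from $\{1,\dots,d\}$. With the convention $x_{\pi_0}=a$, define
$$f^{(j)}(x)=\frac\lambda2\sum_{i=0}^{j-1}\big(x_{\pi_i}-x_{\pi_{i+1}}-\theta\big)_+^2,\qquad f=f^{(J)}.$$
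The function $f$ is convex. It is $4\lambda$-smooth, because the difference operator has norm at most 2. The point with $x_{\pi_1}=\dots=x_{\pi_J}=a$ and all other coordinates zero shows that $f^*=0$. Note that $f^{(j)}$ depends on $\pi$ only through $\pi_1,\dots,\pi_j$.

*The estimator.* Let $j_k=1+\lfloor k/h\rfloor$, so that $j_k\le J-1$ for $k\le K$. At time $k\le K$, the estimator returns $\nabla f^{(j_k)}(x^k)$ if this vector is within $\sigma_k$ of $\nabla f(x^k)$. In all other cases it returns $\nabla f(x^k)$. It is admissible by construction.

*An auxiliary run.* Consider the run with the same coins in which the answer is always $\nabla f^{(j_k)}(x^k)$. In this run, $x^k$ depends only on the coins and $\pi_1,\dots,\pi_{j-1}$ whenever $k\le(j-1)h$. The output depends only on the coins and $\pi_1,\dots,\pi_{J-1}$.

Let $\mathcal E$ be the event that, in the auxiliary run,
$$\hat x_{\pi_J}\le\theta\qquad\text{and}\qquad x^k_{\pi_j}\le\theta\quad\text{for all }1\le j\le J,\ \ k\le\min\{K,(j-1)h\}.$$
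A point of $\mathcal X$ has at most $4J^2$ coordinates above $\theta$. Given the coins and $\pi_1,\dots,\pi_{j-1}$, the index $\pi_j$ is uniform on at least $d-J$ values. A union bound gives
$$\mathbb P(\mathcal E^c)\le J(K+2)\cdot\frac{4J^2}{d-J}=\frac12.$$

*The two runs agree on $\mathcal E$.* Work in the auxiliary run. Fix $k\le K$, and put $j=j_k$ and $k'=(j-1)h$, so that $0\le k-k'\le h-1$.

For $i>j$ we have $x^k_{\pi_i}\le\theta$, so the $i$th summand of $f$ has zero gradient at $x^k$. Hence only summand $j$ contributes to $\nabla f(x^k)-\nabla f^{(j)}(x^k)$. Moreover, $x^{k'}_{\pi_j}\le\theta$, and a step of size $\eta_i$ raises a coordinate by at most $a\eta_i$. Thus
$$\|\nabla f(x^k)-\nabla f^{(j)}(x^k)\|^2\le2\lambda^2(x^k_{\pi_j}-\theta)_+^2\le2\lambda^2a^2\Big(\sum_{i=k'}^{k-1}\eta_i\Big)^2\le\frac{\lambda^2D^2(h-1)}J\sum_{i=k'}^{k-1}\eta_i^2.$$
By (15) and (16), this is at most $\sigma_k^2$. By induction on $k$, the actual run coincides with the auxiliary run on $\mathcal E$.

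*The error.* On $\mathcal E$,
$$\sum_{i=0}^{J-1}(\hat x_{\pi_i}-\hat x_{\pi_{i+1}}-\theta)\ge a-(J+1)\theta\ge a/2.$$
The Cauchy–Schwarz inequality gives $f(\hat x)\ge\lambda a^2/(8J)=\lambda D^2/(16J^2)$. Since $f\ge0$ and $\mathbb P(\mathcal E)\ge1/2$, the claim holds on average over $\pi$. It therefore holds for some fixed $\pi$. $\square$

We also need the classical simplex example (Jaggi, 2013; Lan, 2013). Let $d=2(N+1)$, let $\mathcal X=\{x\ge0:\sum_ix_i=D/\sqrt2\}$, and let $f(x)=\frac\lambda2\|x\|^2$. The point $x^0$ is a vertex, and the LMO returns the optimal vertex of smallest index. If $x\in\mathcal X$ has at most $N+1$ nonzero coordinates, then
$$f(x)-f^*\ge\frac{\lambda D^2}4\Big(\frac1{N+1}-\frac1d\Big)=\frac{\lambda D^2}{8(N+1)}.\tag{17}$$

**Proof of Theorem 2.5.** We give one instance for each term.

*The term $1/N$.* Use (17) with $\lambda=L$ and exact gradients. This is the only case that uses the restriction on the output.

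*The term $1/K^2$.* Use Lemma B.6 with $h=1$ and $\lambda=L/4$. The error is at least $LD^2/(128(K+2)^2)$.

*The term with $\phi$.* Put
$$\alpha=\tfrac12\log(2\max\{u,1\}),\qquad h=\lceil\alpha/\rho\rceil,\qquad\lambda=\tfrac L8\min\{u,1\}.$$
Then $\phi(u)=4\alpha^2\min\{u,1\}$. Since $\rho h\le\alpha+1/2$, we have $4^{\rho h}\le4\max\{u,1\}$, and so $\lambda\le\frac12uL\,4^{-\rho h}$. Using $(\rho h)^2\le4^{\rho h}$, we get
$$2\lambda^2h^2\le\frac{u^2L^2}{\rho^2}\,4^{-\rho h}=K\rho M^2\,4^{-\rho h}.$$
As $J\ge K/h$, condition (16) holds. Also $J\le\rho K/\alpha+2$.

If $\alpha\le\rho K$, then $J\le3\rho K/\alpha$, and Lemma B.6 gives error $\Omega(LD^2\phi(u)/(\rho K)^2)$. If $\alpha>\rho K\ge1$, then $u>1$ and $J\le3$, and the lemma gives error $\Omega(LD^2)$.

*The term $\nu D$.* Let $\mathcal X=[-D/2,D/2]$, $f(x)=\pm\nu x$ and $g^k\equiv0$. Assumption 2.1 holds with $\rho_1=\rho_2=1$, $A=B=E=0$, $\sigma_k=0$ and $C=\nu^2$, and we may take $e_0=\nu$. The law of the output does not depend on the sign. At every point the errors for the two signs add up to $\nu D$, so one sign has expected error at least $\nu D/2$.

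The largest of the four bounds is at least a quarter of their sum, which proves the theorem. $\square$

**Proof of Theorem 2.6.** Let $h=\lceil1/\rho\rceil$. Use the simplex example with $N=\lceil K/h\rceil$ and $\lambda=\min\{L,\rho M/4\}$. The estimator returns $g^k=\nabla f(x^{k'})$, where $k'=h\lfloor k/h\rfloor$.

Since $h-1\le1/\rho$ and $4^{-\rho h}\ge1/8$, inequality (15) gives
$$\|g^k-\nabla f(x^k)\|^2\le\lambda^2D^2(h-1)\sum_{i=k'}^{k-1}\eta_i^2\le\frac{\rho M^2D^2}{16}\sum_{i=k'}^{k-1}\eta_i^2\le\sigma_k^2.$$
So the instance is admissible.

The vectors $g^0,\dots,g^{K-1}$ take at most $N$ distinct values. Hence $x^K$ has at most $N+1\le3\rho K$ nonzero coordinates. By (17), its error is at least $\lambda D^2/(24\rho K)$, which implies the claim. $\square$

### B.4 Special methods

**Proof of Lemma 3.1 and of Lemma 3.5 for MARINA.** Both estimators are reset to the exact gradient with probability $\rho$. Otherwise they add a conditionally unbiased estimate of $\nabla f(x^k)-\nabla f(x^{k-1})$. Its variance is at most $B\|x^k-x^{k-1}\|^2$. Here $B=\widetilde L^2$ for SARAH, and $B=\omega\widetilde L^2/n$ for MARINA by independence of the compressors. Therefore
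$$\mathbb E_k\|g^k-\nabla f(x^k)\|^2\le(1-\rho)\|g^{k-1}-\nabla f(x^{k-1})\|^2+\eta_{k-1}^2BD^2.$$
Take $\rho_1=\rho$, $\rho_2=1$, $A=C=E=0$ and $\sigma_k=0$. Then $M^2=B/\rho$ is a valid choice. $\square$

**Proof of Lemma 3.5 for EF21 and of Lemma 3.3.** Let $\sigma_k^2=\frac1n\sum_i\|g_i^k-\nabla f_i(x^k)\|^2$. The compressor bound and Young's inequality give
$$\mathbb E_k\sigma_k^2\le\Big(1-\frac1\delta\Big)\Big[\Big(1+\frac1{2\delta}\Big)\sigma_{k-1}^2+(1+2\delta)\widetilde L^2\eta_{k-1}^2D^2\Big]\le\Big(1-\frac1{2\delta}\Big)\sigma_{k-1}^2+2\delta\widetilde L^2\eta_{k-1}^2D^2.$$
By Jensen's inequality, $\|g^k-\nabla f(x^k)\|^2\le\sigma_k^2$. So Assumption 2.1 holds with $\rho_1=A=1$, $\rho_2=1/(2\delta)$, $B=E=2\delta\widetilde L^2$ and $C=0$. These constants satisfy $B+E/\rho_2\le6\delta^2\widetilde L^2$.

JAGUAR is the case $n=1$ in which $\mathcal C$ keeps one uniformly random coordinate, so that $\delta=d$. $\square$

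Corollaries 3.2, 3.4 and 3.6 follow by substituting these values of $\rho$ and $M$ into Corollary 2.4. For SARAH, initialization costs $n$ component gradients, and each step costs at most three in expectation. For JAGUAR, initialization costs $d$ partial derivatives, and each step costs one.
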